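\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ins}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Var}{\mathrm{Var}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Equity and Smooth Ambiguity:\\ An Exponential Threshold under the Uniform Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Keeney's Bernoulli model of public risk, Blanchet, Liu, Mao and Wang showed that a maxmin planner who does not know the dependence structure never gains from equity. We determine how far this conflict extends to smooth ambiguity preferences when the prior is uniform on the joint distributions with the given marginals. We first prove that a uniformly random coupling of $n$ Bernoulli marginals is within expected Hamming--Wasserstein distance $40$ of one explicit coupling, for all $n$ and all marginals. In that coupling, a fair coin assigns each individual either to a common uniform variable or to its reflection. We then consider a planner with constant absolute ambiguity aversion $\eta_n$ and a fixed mean death probability in $(0,1)$. As $n\to\infty$, the conflict holds up to a vanishing error for every decreasing, concave, Lipschitz utility of the death rate if and only if $\eta_n/2^n\to\infty$. If $\eta_n=o(2^n)$, the ambiguity premium of perfect equity vanishes. For quadratic utility and subexponential $\eta_n$, perfect equity is asymptotically the worst allocation exactly when the mean death probability lies outside $(1/3,2/3)$.
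\end{abstract}

\section{Introduction}

Suppose that a flood authority has two plans of equal cost for protecting $n$ houses. Plan A makes a quarter of the houses safe and leaves each of the others with a loss probability of $1/2$. Plan B is perfectly equitable and gives every house a loss probability of $3/8$. The authority has a quadratic disutility for the fraction of houses lost, and it does not know how the losses depend on one another. If it looks only at the worst dependence structure, it chooses A. Now suppose that it regards all dependence structures as equally likely and has a finite coefficient $\eta$ of ambiguity aversion. One might expect a moderately large $\eta$ to reproduce the worst-case analysis. We show that, for $\eta=2^{\kappa n}$ and large $n$, the authority chooses A if $\kappa<3/4$, chooses B if $3/4<\kappa<1$, and returns to A if $\kappa>1$.

The tension between equity and aggregate risk goes back to \cite{K80}, who showed that equalizing independent risks makes the number of deaths more dispersed. \cite{BRT18} studied dependent risks. \cite{BLMW26}, building on \cite{CLLW22}, left the dependence unspecified. For Bernoulli losses they proved that one allocation is more equitable than another exactly when it admits a larger set of distributions for the total loss, and they characterized the consequences for $\alpha$-maxmin preferences. They left the smooth model of \cite{KMM05} unresolved, noting that set inclusion does not settle the comparison and that there seems to be no standard way to choose a prior for each allocation (their Section~5.3).

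We use one rule for all allocations: start from the uniform distribution on the joint laws of $n$ binary outcomes, and condition on the marginals. Without conditioning, the total is typically close to a symmetric binomial variable (\citealp{C11,FS24}). With conditioning, the joint law is a continuous random $2\times\dots\times2$ table with given margins. Random two-way tables are described by a ``typical table'' that solves a convex program and can have a few exceptionally large entries (\citealp{B10,DLP20,LM24}). For general polytopes, \cite{BH10} represent the uniform distribution by exponential variables attached to the analytic center, and \cite{BR22} use this representation and log-concavity to estimate volumes. \cite{OCM15} study uniformly random laws on $\{0,1\}^n$ under random linear constraints by the replica method. To our knowledge, the typical law under prescribed marginals has not been identified as the number of variables grows.

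The model is set out in Section~\ref{sec:model}. In Section~\ref{sec:main} we identify this typical law, with an error that depends neither on $n$ nor on the marginals (Theorem~\ref{th:typical}). For concave Lipschitz utilities and constant absolute ambiguity aversion, we then place the value of every allocation between two explicit expected utilities (Theorem~\ref{th:scales}). Section~\ref{sec:conflict} contains the lower bound. Under the uniform prior, the maxmin conflict carries over asymptotically to all these utilities only if ambiguity aversion grows faster than $2^n$, and this growth is also sufficient (Theorem~\ref{th:threshold}). Section~\ref{sec:further} describes what remains of the conflict below the threshold (Theorem~\ref{th:moderate}) and works out the example above. The longer proofs are in Appendix~\ref{sec:app}.

\section{The model}\label{sec:model}

\subsection{Allocation problem}

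There are $n\ge2$ individuals. An allocation gives individual $i$ a survival probability $\theta_i$, and we record it by the \emph{profile} $p\in[0,1]^n$ of death probabilities $p_i=1-\theta_i$. The budget fixes the mean $\bar p=\sum_ip_i/n$. A profile $q$ is \emph{more equitable} than $p$ if it is majorized by $p$, written $q\le_{\rm m}p$. \emph{Perfect equity} is the profile $\bar p\one$.

An outcome is a point $x\in\{0,1\}^n$, where $x_i=1$ means death. We write $|\cdot|$ for the $\ell_1$ norm, so $|x|/n$ is the death rate. Let $\F(p)$ be the polytope of probability mass functions on $\{0,1\}^n$ with marginals $p$. The distance between two laws is
\[
W(\pi,\rho)=\min\{\E|X-Y|:X\sim\pi,\ Y\sim\rho\}.
\]
It is the expected number of individuals whose outcomes must be changed, and it is not divided by $n$.

\subsection{Smooth ambiguity}

The planner has a $1$-Lipschitz utility $u:[0,1]\to\R$ of the death rate. Expected utility under $\pi$ is
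\[
J(\pi)=\sum_xu(|x|/n)\pi(x),\qquad\text{so that}\qquad |J(\pi)-J(\rho)|\le W(\pi,\rho)/n\le1 .
\]
The \emph{uniform prior} $\mu_p$ is normalized Lebesgue measure on $\F(p)$, taken in its affine hull. From now on $\pi$ denotes a random element of $\F(p)$ with law $\mu_p$. Under constant absolute ambiguity aversion $\eta>0$, the value of $p$ is
\[
V_\eta(p)=-\frac1\eta\log\E\, e^{-\eta J(\pi)} .
\]
This is the certainty equivalent in the model of \cite{KMM05} with $\phi(v)=-e^{-\eta v}$. It is nonincreasing in $\eta$, with limits $V_0(p)=\E J(\pi)$ and $V_\infty(p)=\min_{\F(p)}J$. We call $V_0(p)-V_\eta(p)$ the \emph{ambiguity premium}.

By Theorem~3 of \cite{BLMW26}, if $q\le_{\rm m}p$, every law of the number of deaths that is possible under $p$ is also possible under $q$. Hence
\begin{equation}\label{eq:conflict}
q\le_{\rm m}p\quad\Longrightarrow\quad V_\infty(q)\le V_\infty(p).
\end{equation}
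We ask how far $\eta$ can be lowered in \eqref{eq:conflict}.

\section{Main results}\label{sec:main}

\subsection{The typical dependence structure}

\begin{definition}[Cross coupling]\label{def:cross}
Let $U$ be uniform on $[0,1]$ and let $\varepsilon_0,\dots,\varepsilon_n$ be fair signs, all independent. For $\tau\in[0,1]$, let $\nu_p^\tau\in\F(p)$ be the law of the vector $X$ given by
\[
X_i=\begin{cases}\one\{\varepsilon_0U\le2p_i-1\}&\text{if }U\le\tau,\\ \one\{\varepsilon_iU\le2p_i-1\}&\text{if }U>\tau.\end{cases}
\]
We call $\nu_p=\nu_p^0$ the \emph{cross coupling}.
\end{definition}

The law $\nu_p^1$ is comonotonic. The law $\nu_p$ comes from the equally weighted mixture of the extremal copulas; see \cite{MNS22} for such mixtures. Under $\nu_p$, individual $i$ has the more likely of the two outcomes when $U<|2p_i-1|$, and an independent fair coin decides the outcome when $U>|2p_i-1|$. For example, if $p=\bar p\one$ with $\bar p\le1/2$, a shock occurs with probability $2\bar p$ and kills about half of the population. Otherwise nobody dies.

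\begin{theorem}\label{th:typical}
For every $n$ and every $p\in[0,1]^n$, we have $\E\, W(\pi,\nu_p)\le40$. In particular, $|V_0(p)-J(\nu_p)|\le40/n$.
\end{theorem}

The diameter of $\F(p)$ is of order $n$ when the $p_i$ stay away from $0$ and $1$, so the prior is concentrated on a very small part of the ambiguity set. The order of the bound is optimal. For $p=(1/2,1/2,0,\dots,0)$, the probability $r$ of two deaths is uniform on $[0,1/2]$, and $W(\pi,\nu_p)=2|r-1/4|$ has mean $1/4$ for every $n$.

\subsection{The effect of ambiguity aversion}

Let $t_1\le\dots\le t_n$ be the numbers $|2p_i-1|$ in increasing order. Put $t_j=0$ for $j\le0$ and $t_j=1$ for $j>n$.

\begin{theorem}\label{th:scales}
Let $u$ be concave and $1$-Lipschitz. Let $\eta\ge1$ and $\ell=\lfloor\log_2\eta\rfloor$, and let $k$ be an integer with $2^k\ge12n^5$. For every $p\in[0,1]^n$,
\[
J\big(\nu_p^{t_{\ell+2k}}\big)-\frac{52}n-\frac{12}k\ \le\ V_\eta(p)\ \le\ J\big(\nu_p^{t_{\ell-2k}}\big)+\frac{52}n+\frac{12}k .
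\]
\end{theorem}

For large $n$ we may take $k=\lceil\sqrt n\rceil$. The planner then acts roughly as follows. In states where fewer than $\log_2\eta$ outcomes are left to the coins, she fears that all the coins will agree. In the other states she treats them as independent.

\begin{corollary}\label{cor:sub}
If $u$ is concave and $1$-Lipschitz and $\log(1+\eta_n)=o(n)$, then $\sup_p|V_{\eta_n}(p)-J(\nu_p)|\to0$.
\end{corollary}

\begin{proof}
The upper bound follows from $V_\eta\le V_0$ and Theorem~\ref{th:typical}. For the lower bound we may assume $\eta_n\ge1$. When $U<t_j$, fewer than $j$ outcomes depend on the signs, so $W(\nu_p^{t_j},\nu_p)\le j$. Apply Theorem~\ref{th:scales} with $k=\lceil\sqrt n\rceil$ and $j=\ell+2k=o(n)$.
\end{proof}

Perfect equity has the largest set of aggregate distributions for its budget. Its ambiguity premium nevertheless vanishes whenever $\eta=o(2^n)$.

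\begin{proposition}\label{prop:equal}
If $u$ is $1$-Lipschitz, $\bar p\in(0,1)$ and $0\le\eta\le2^{n-1}$, then
\[
0\le V_0(\bar p\one)-V_\eta(\bar p\one)\le\eta2^{-n}+7n2^{-n/2}.
\]
\end{proposition}

\section{The conflict under smooth ambiguity}\label{sec:conflict}

\begin{theorem}\label{th:threshold}
Fix $\bar p\in(0,1)$ and a sequence $\eta_n\ge0$. Under the uniform prior, the following are equivalent, where all profiles have mean $\bar p$ and all limits are as $n\to\infty$:
\begin{enumerate}[(i)]
\item $\eta_n/2^n\to\infty$;
\item for every $1$-Lipschitz $u$, $\ \sup\{V_{\eta_n}(q)-V_{\eta_n}(p):q\le_{\rm m}p\}\to0$;
\item for every nonincreasing, concave, $1$-Lipschitz $u$, $\ V_{\eta_n}(\bar p\one)-\inf_pV_{\eta_n}(p)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Shrink $\F(p)$ by a factor $\delta\in(0,1)$ towards a minimizer of $J$. The resulting set has probability at least $\delta^{2^n}$, and $J\le V_\infty(p)+\delta$ on it. Therefore
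\[
V_\infty(p)\le V_\eta(p)\le V_\infty(p)+\delta+2^n\eta^{-1}\log(1/\delta).
\]
Under (i), $V_{\eta_n}-V_\infty\to0$ uniformly in $p$, and \eqref{eq:conflict} gives (ii). The implication (ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Take $u(y)=-(y-1/2)_+$. Since $u(1-y)=u(y)+y-1/2$, replacing each profile $p$ by $\one-p$ preserves differences in value at a given budget. We may therefore assume $\bar p\le1/2$.

Under $\nu_{\bar p\one}$, the number of deaths is a mixture of zero and a $\mathrm{Bin}(n,1/2)$ variable, so $J(\nu_{\bar p\one})\ge-1/(2\sqrt n)$. Let $f=\lfloor\bar pn/2\rfloor/n$. Let $p$ give death probability $1$ to $fn$ individuals and $r=(\bar p-f)/(1-f)\le1/2$ to the others. Under $\nu_p$, the event $\{U>1-2r\}$ has probability $2r$, and the mean death rate given this event is $(1+f)/2$. By Jensen's inequality and $u\le0$,
\[
J(\nu_p)\le-rf\le-f(\bar p-f)=-\bar p^2/4+o(1).
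\]
Theorem~\ref{th:typical}, Proposition~\ref{prop:equal} and $V_\eta(p)\le V_0(p)$ now give
\begin{equation}\label{eq:gap}
V_\eta(\bar p\one)-V_\eta(p)\ge\bar p^2/4-\eta2^{-n}-o(1),\qquad\text{uniformly in }0\le\eta\le2^{n-1}.
\end{equation}
If (i) fails, then $\eta_n\le K2^n$ along a subsequence, for some $K\ge1$. Put $c=\bar p^2/(8K)$. The value with utility $cu$ and coefficient $\eta_n$ is $c$ times the value with utility $u$ and coefficient $c\eta_n$. By \eqref{eq:gap}, the difference in (iii) for the utility $cu$ is at least $c\bar p^2/8-o(1)$ along the subsequence. Hence (iii) fails.
\end{proof}

The gap in \eqref{eq:gap} is measured in units of the death rate. When $\eta=o(2^n)$, this planner therefore values the move to perfect equity at a fixed fraction of the population, although she is averse to risk and may be extremely averse to ambiguity.

\section{Further discussion: below the threshold}\label{sec:further}

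\subsection{Subexponential ambiguity aversion}

Part of the conflict survives at low ambiguity aversion. By Corollary~\ref{cor:sub}, it then comes from the risk in the cross coupling, and ambiguity attitude plays no role in the limit.

\begin{theorem}\label{th:moderate}
Suppose that $\log(1+\eta_n)=o(n)$.
\begin{enumerate}[(i)]
\item If $u$ is concave and $1$-Lipschitz, then $V_{\eta_n}(q)\le V_{\eta_n}(p)+o(1)$, uniformly over $p,q\in[0,1/2]^n$ with $q\le_{\rm m}p$.
\item Let $u(y)=-y^2/2$, fix $\bar p\in(0,1)$, and put $\beta=\min\{\bar p,1-\bar p\}$. With the infimum over all profiles of mean $\bar p$,
\[
V_{\eta_n}(\bar p\one)-\inf_pV_{\eta_n}(p)\longrightarrow\frac{(3\beta-1)_+^2}{16}.
\]
The limit is zero if and only if $\bar p\notin(1/3,2/3)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:sub}, we may replace $V_{\eta_n}(p)$ by $J(\nu_p)$.

(i) Order the profile so that $p_1\ge\dots\ge p_n$. The number of deaths under $\nu_p$ is $\mathrm{Bin}(D,1/2)$, where $\p(D\ge i)=2p_i$. With $\psi(d)=\E\, u(\mathrm{Bin}(d,1/2)/n)$,
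\[
J(\nu_p)=\psi(0)+2\sum_{i=1}^np_i\big(\psi(i)-\psi(i-1)\big).
\]
The increments of $\psi$ are nonincreasing because $u$ is concave. Summation by parts gives $J(\nu_q)\le J(\nu_p)$.

(ii) Let $G_+(s)$ and $G_-(s)$ be the fractions of individuals with $2p_i-1>s$ and with $1-2p_i>s$, respectively. The mean death rate given $U=s$ is $\Psi(s)=(1+G_+(s)-G_-(s))/2$ for almost every $s$, and the conditional variance is at most $1/(4n)$. Thus
\[
J(\nu_p)=-\big(\bar p^2+\Var\,\Psi(U)\big)/2+O(1/n).
\]
By symmetry, assume $\bar p=\beta$. Perfect equity has $\Var\,\Psi(U)=\beta(1/2-\beta)$.

For a general profile, let $\Psi$ attain its maximum $M$ at $s_1$ and its minimum $L\ge0$ at $s_2$. Since $\E[(M-\Psi(U))(\Psi(U)-L)]\ge0$, we have $\Var\,\Psi(U)\le(M-\beta)(\beta-L)$. The functions $G_\pm$ are nonincreasing and $G_++G_-\le1$. If $s_2\le s_1$, then $L\ge G_+(s_2)\ge G_+(s_1)\ge2M-1$, so
\begin{equation}\label{eq:var}
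\Var\,\Psi(U)\le\Big(\frac{1+L}2-\beta\Big)(\beta-L)
=\beta\Big(\frac12-\beta\Big)+\frac{L(3\beta-1-L)}2
\le\beta\Big(\frac12-\beta\Big)+\frac{(3\beta-1)_+^2}8 .
\end{equation}
If $s_1\le s_2$, then $1-M\ge G_-(s_1)\ge G_-(s_2)\ge1-2L$, so $\Var\,\Psi(U)\le(2L-\beta)(\beta-L)\le\beta^2/8$. This is also at most the right side of \eqref{eq:var}, which is at least $\beta/6$ for $\beta\le1/3$ and equals $(1-\beta)^2/8$ for $\beta\ge1/3$.

To attain \eqref{eq:var} in the limit, give death probability $1$ to a fraction $L\to(3\beta-1)_+/2$ of the population and treat the others equally. Then $\Psi(U)$ takes only the values $L$ and $(1+L)/2$.
\end{proof}

\subsection{An example with two reversals}

Theorem~\ref{th:moderate}(i) and Theorem~\ref{th:threshold} show that, for concave $u$ and profiles in $[0,1/2]^n$, the conflict holds asymptotically at both ends of the range of $\eta$. It can fail in between.

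\begin{example}
Let $4$ divide $n$, let $u(y)=-y^2/2$, and let $\eta=2^{\kappa n}$. Plan A of the introduction has $t_j=0$ for $j\le3n/4$ and $t_j=1$ afterwards. Plan B has $t_j=1/4$ for $1\le j\le n$, and for this plan $\nu^{1/4}_p=\nu_p$. Theorem~\ref{th:scales} with $k=\lceil\sqrt n\rceil$ gives the following limits of $V_\eta$.
\begin{center}
\begin{tabular}{c|c|c|c}
 & $0\le\kappa<3/4$ & $3/4<\kappa<1$ & $\kappa>1$\\ \hline
Plan A (unequal) & $-9/128$ & $-18/128$ & $-18/128$\\
Plan B (equitable) & $-12/128$ & $-12/128$ & $-24/128$
\end{tabular}
\end{center}
In the middle range, the unequal plan carries its full worst-case premium, while the premium of the equitable plan vanishes. Here ambiguity aversion is the reason the planner prefers equity.
\end{example}

\section{Conclusion}

Equity enlarges the set of possible aggregate distributions, but the uniform prior on joint laws concentrates near a single dependence structure. In the Bernoulli model with this prior and constant absolute ambiguity aversion, the maxmin conflict carries over asymptotically to all Lipschitz utilities exactly when $\eta_n/2^n\to\infty$. These conclusions concern this particular prior. We have not treated other priors, such as the uniform distribution on the set of aggregate laws itself, or losses with more than two values.

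\appendix
\section{Additional proofs}\label{sec:app}

\subsection{Reductions and notation}

For a signed measure $\sigma$ on $\{0,1\}^n$, write $\langle g,\sigma\rangle=\sum_xg(x)\sigma(x)$ and $A\sigma=(\sigma_0,\sigma_1,\dots,\sigma_n)$, where $\sigma_0$ is the total mass and $\sigma_i=\sigma\{x_i=1\}$. We use the following consequence of Fubini's theorem: given the values of $\pi$ outside a subcube, its restriction to the subcube is uniform among the nonnegative measures there with the required value of $A$.

It suffices to treat $p\in(0,1)^n$. To see this, move the coordinates of $p$ that equal $0$ or $1$ inward by $\delta$. The mass outside the subcube on which they take their original sure values is then at most $n\delta$. Given $\pi$ outside this subcube, the mass and marginals required inside it tend to those of $p$. These are interior data for the subcube, at which the uniform law on a fiber of $A$ varies continuously. Hence the perturbed priors converge weakly to $\mu_p$ as $\delta\to0$, and the inequalities of Theorems~\ref{th:typical} and~\ref{th:scales} pass to the limit.

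Permuting coordinates, and replacing $x_i$ by $1-x_i$, preserve $W$, the uniform prior and the cross coupling. We recode the cube so that
\[
1/2\ge p_1\ge\dots\ge p_n>0,\qquad t_i=1-2p_i .
\]
After subtracting a constant from $u$, we have $J(\rho)=\langle g_u,\rho\rangle$, where $g_u(0)=0$ and $ng_u$ is $1$-Lipschitz. In particular $|g_u|\le1$. Define the seminorm
\[
\|\sigma\|=\max\{\langle g,\sigma\rangle:g\text{ is $1$-Lipschitz},\ g(0)=0\}.
\]
Then $\sum_{i=1}^n|\sigma_i|\le\|\sigma\|$, and $W(\rho,\rho')=\|\rho-\rho'\|$ by Kantorovich duality.

Let $Q_d=\{x:x_i=0\text{ for }i>d\}$, which is the whole cube for $d\ge n$, and let $\lambda_d$ be the uniform law on $Q_d$. For $0\le d<n$, the set $S_d=Q_{d+1}\setminus Q_d$ is a subcube with free coordinates $x_1,\dots,x_d$. By Definition~\ref{def:cross},
\begin{equation}\label{eq:mixture}
\nu_p=\sum_{d=0}^n(t_{d+1}-t_d)\lambda_d .
\end{equation}
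The same formula shows that every mixture of $\lambda_0,\dots,\lambda_n$ is the cross coupling of its own marginals.

For $\sigma\ge0$, let $N(\sigma)$ be the multiple of a cross coupling with $AN(\sigma)=A\sigma$. Using the same $U$ and the same signs gives $W(\nu^\tau_r,\nu^\tau_{r'})\le|r-r'|$ for all profiles $r,r'$. If $r,r'$ are the normalized marginals of $\sigma,\sigma'\ge0$, it follows that
\begin{equation}\label{eq:lip}
\|N(\sigma)-N(\sigma')\|\le\sigma_0|r-r'|+n|\sigma_0-\sigma_0'|\le\sum_{i=1}^n|\sigma_i-\sigma_i'|+2n|\sigma_0-\sigma_0'| .
\end{equation}
(The normalized marginals of the zero measure may be chosen arbitrarily.) The same bound holds with comonotonic couplings in place of cross couplings.

\subsection{The analytic center}

Let $z$ be the unique maximizer of $\sum_x\log\rho(x)$ over $\rho\in\F(p)$. It is positive, and the Lagrange conditions give
\[
\frac1{z(x)}=a+\sum_{i=1}^nb_ix_i,\qquad a>0 .
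\]
If $b_i<0$, then flipping $x_i$ shows that $p_i>1/2$. If $b_i>b_j$, then exchanging $x_i$ and $x_j$ shows that $p_i<p_j$. Hence $0\le b_1\le\dots\le b_n$.

The first lemma uses the exponential representation of \cite{BH10}. The idea of bounding the resulting density at its mean through log-concavity is taken from \cite{BR22}. We need the inequality of \cite{F97}: a log-concave density $f$ on $\R^d$ with mean $y$ satisfies $\sup f\le e^df(y)$.

\begin{lemma}\label{lem:mgf}
Let $g:\{0,1\}^n\to\R$ and $h(x)=g(x)z(x)$. If $\|h\|_\infty\le1/2$, then
\begin{equation}\label{eq:mgf}
\log\E\, e^{\langle g,\pi-z\rangle}\le3n+\|h\|_2^2 .
\end{equation}
Consequently, for every $g$ and every $\Lambda>0$,
\begin{equation}\label{eq:tail}
\p\Big(\langle g,\pi-z\rangle>2\sqrt\Lambda\,\|h\|_2+2\Lambda\|h\|_\infty\Big)\le e^{3n-\Lambda}.
\end{equation}
Here $\|h\|_2^2=\sum_xh(x)^2$.
\end{lemma}

\begin{proof}
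Let $Y$ and $Y'$ be vectors indexed by the cube, with independent exponential entries of means $z(x)$ and $z(x)/(1-h(x))$, respectively. The density of $Y$ is constant on $\F(p)$ because $1/z$ is affine. At $\sigma\ge0$, the density of $Y'$ is that of $Y$ multiplied by $e^{\langle g,\sigma\rangle}\prod_x(1-h(x))$. Integrating over the fibers of $A$ gives densities $f$ and $\tilde f$ of $AY$ and $AY'$ on $\R^{n+1}$, and
\[
\E\, e^{\langle g,\pi\rangle}=\frac{\tilde f(Az)}{f(Az)}\prod_x\frac1{1-h(x)} .
\]
Both densities are log-concave, and hence continuous at the interior point $Az$ of their support. Since $Az=\E AY$, Fradelizi's inequality gives $\sup f\le e^{n+1}f(Az)$.

For $\alpha\ge\gamma>0$, an exponential variable with mean $\alpha$ is the sum in law of one with mean $\gamma$ and an independent variable. Indeed, the ratio of their Laplace transforms is
\[
\frac{1+\gamma s}{1+\alpha s}=\frac\gamma\alpha+\frac{1-\gamma/\alpha}{1+\alpha s},
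\]
which is the Laplace transform of a probability law. Since $1/(1-h)\ge2/3$, the vector $AY'$ is in law the sum of $\frac23AY$ and an independent vector. Thus $\tilde f(Az)\le(3/2)^{n+1}\sup f$. Now \eqref{eq:mgf} follows from $(n+1)\log(3e/2)\le3n$ and $-\log(1-h)\le h+h^2$.

For \eqref{eq:tail} with $h\ne0$, apply \eqref{eq:mgf} and Markov's inequality to $cg$, where $c=(\|h\|_2/\sqrt\Lambda+2\|h\|_\infty)^{-1}$.
\end{proof}

The entries of $z$ may differ by exponential factors. The next lemma shows that $z$ is nevertheless close to uniform on each $S_d$.

\begin{lemma}\label{lem:center}
For $0\le d<n$, let $s_d=z(S_d)$. Then
\[
\max_{S_d}z\le ns_d2^{-d},\qquad\sum_{x\in S_d}z(x)^2\le2s_d^22^{-d},\qquad\big\|z|_{S_d}-s_d\lambda_d\big\|\le\tfrac32s_d .
\]
\end{lemma}

\begin{proof}
On $S_d$ we have $a+b_{d+1}\le1/z\le(d+1)(a+b_{d+1})$, which gives the first bound.

Let $x\in S_d$ and $i\le d$. Put $\partial_iz(x)=z(x-e_i)-z(x)$ if $x_i=1$, where $e_i$ is the $i$th unit vector, and put $\partial_iz(x)=0$ otherwise. If $x_i=1$, then $b_{d+1}\ge b_i$ gives
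\[
0\le\partial_iz(x)=b_iz(x)z(x-e_i)\le\frac{b_iz(x)}{a+\sum_{j\le d}b_jx_j}.
\]
Summing over $i$ yields
\begin{equation}\label{eq:key}
\sum_{i\le d}\partial_iz(x)\le z(x),\qquad x\in S_d .
\end{equation}
Under the uniform law on $S_d$, the Efron--Stein inequality and \eqref{eq:key} give
\[
\Var(z)\le\frac12\,\E\sum_{i\le d}(\partial_iz)^2\le\frac12\,\E z^2 .
\]
Thus $\E z^2\le2(\E z)^2$, which is the second bound.

Let $g$ be $1$-Lipschitz, and let $g_i$ be its average over the first $i$ coordinates, which is again $1$-Lipschitz. The function $g_{i-1}-g_i$ is bounded by $1/2$ and changes sign when $x_i$ is flipped. Hence
\[
\langle g-g_d,z|_{S_d}\rangle\le\frac12\sum_{i\le d}\sum_{x\in S_d}\partial_iz(x)\le\frac{s_d}2 .
\]
So $z|_{S_d}/s_d$ is within distance $1/2$ of the uniform law on $S_d$. That law is within distance $1$ of $\lambda_d$, by flipping $x_{d+1}$.
\end{proof}

Fix an integer $m\ge0$. Let $\sigma^\ins$ and $\sigma^\out$ denote the restrictions of $\sigma$ to $Q_m$ and to its complement, and put $s=z(Q_m^c)=\sum_{m\le d<n}s_d$. We claim that
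\begin{equation}\label{eq:center}
\|N(z^\ins)+z^\out-\nu_p\|\le3s .
\end{equation}
Since $0\le b_1\le\dots\le b_n$, the normalized marginals of $z^\ins$ are nonincreasing and at most $1/2$. By \eqref{eq:mixture}, the law $\zeta=N(z^\ins)+\sum_{m\le d<n}s_d\lambda_d$ is a mixture of the $\lambda_d$, so $\zeta=\nu_{p'}$ for some $p'$. By Lemma~\ref{lem:center}, $\zeta$ is within $3s/2$ of $N(z^\ins)+z^\out$, whose marginals are $p$. Hence $\|\zeta-\nu_p\|\le|p'-p|\le3s/2$, which proves \eqref{eq:center}.

\begin{lemma}\label{lem:good}
Let $E_m$ be the event, determined by $\pi^\out$, that
\[
\|\pi^\out-z^\out\|\le35s\qquad\text{and}\qquad\|A\pi^\out-Az^\out\|_\infty\le4/n^2 .
\]
Then $\p(E_m^c)\le\exp(5n-2^m/n^4)$.
\end{lemma}

\begin{proof}
We may assume $m<n$. Put $\Lambda=2^m/n^4$, fix $m\le d<n$, and let $\omega^2=\sum_{x\in S_d}z(x)^2$. By Lemma~\ref{lem:center},
\begin{equation}\label{eq:small}
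2\sqrt\Lambda\,\omega+2\Lambda\max_{S_d}z\le\frac{2\sqrt2\,s_d}{n^2}+\frac{2s_d}{n^3}\le\frac{4s_d}{n^2}.
\end{equation}
By \eqref{eq:tail}, any fixed $g$ supported on $S_d$ with $|g|\le1$ satisfies $\langle g,\pi-z\rangle\le4s_d/n^2$, except with probability $e^{3n-\Lambda}$. Apply this to $\pm\one_{S_d}$ and $\pm x_i\one_{S_d}$ and sum over $d$. This gives the second condition, with at most $2n(n+1)$ exceptional events.

For $0\le j\le d$, divide $S_d$ into $K=2^{d-j}$ blocks $B$ according to the values of $x_{j+1},\dots,x_d$, and let $T_j=\sum_B|(\pi-z)(B)|$. The set $H=\{x\in S_d:z(x)>\omega/\sqrt K\}$ satisfies $z(H)\le\omega\sqrt K$, and
\[
T_j\le\sum_B|(\pi-z)(B\setminus H)|+(\pi-z)(H)+2z(H).
\]
The middle term is at most $4s_d/n^2$, except with probability $e^{3n-\Lambda}$. The first term is the maximum of $\langle g,\pi-z\rangle$ over at most $2^K$ functions, namely those that equal a constant sign on each $B\setminus H$ and vanish elsewhere. Apply \eqref{eq:tail} to each of them with $\Lambda+K$ in place of $\Lambda$. By \eqref{eq:small} and the definition of $H$, the first term is at most $4\omega\sqrt K+4s_d/n^2$, except with probability $2^Ke^{3n-\Lambda-K}\le e^{3n-\Lambda}$. Outside these two exceptional events,
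\[
T_j\le6\omega\sqrt K+8s_d/n^2\le s_d\big(9\cdot2^{-j/2}+8/n^2\big).
\]

Let $g$ be $1$-Lipschitz with $g(0)=0$, and put $g^j(x)=g(0,\dots,0,x_{j+1},\dots,x_n)$. On $S_d$ we have $g=\sum_{j=0}^d(g^j-g^{j+1})$. The $j$th term is bounded by $1$ and is constant on the blocks that define $T_j$. Therefore
\[
\big\|(\pi-z)|_{S_d}\big\|\le\sum_{j=0}^dT_j\le s_d\Big(\frac9{1-2^{-1/2}}+\frac8n\Big)\le35s_d .
\]
Summing over $d$ gives the first condition. The total number of exceptional events is at most $2n(n+1)+2n^2\le e^{2n}$.
\end{proof}

Since $A\pi=Az$, on $E_m$ the right side of \eqref{eq:lip} for the pair $\pi^\ins,z^\ins$ is at most $12/n$.

\subsection{Proofs of the results in Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{th:typical}]
Let $\Delta_n=\sup_p\E\, W(\pi,\nu_p)$. We prove by induction that
\[
\Delta_n\le40-17/\max\{n,17\}.
\]
Two laws with the same marginals are within distance $n/2$, as the independent coupling shows. This covers $n\le78$.

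Let $n\ge79$ and $m=\lceil6\log_2n\rceil$, so that $17\le m\le n/2$. Lemma~\ref{lem:good} gives $\p(E_m^c)\le e^{5n-n^2}\le n^{-2}$. On $E_m$, the triangle inequality, \eqref{eq:lip} and \eqref{eq:center} give
\begin{align*}
\|\pi-\nu_p\|&\le\|\pi^\ins-N(\pi^\ins)\|+\|N(\pi^\ins)-N(z^\ins)\|+\|\pi^\out-z^\out\|+\|N(z^\ins)+z^\out-\nu_p\|\\
&\le\|\pi^\ins-N(\pi^\ins)\|+12/n+38s .
\end{align*}
Given $\pi^\out$, the law $\pi^\ins/\pi(Q_m)$ is a uniformly random coupling of $m$ Bernoulli marginals. The conditional mean of $\|\pi^\ins-N(\pi^\ins)\|$ is therefore at most $\pi(Q_m)\Delta_m$. On $E_m$ this is at most $(1-s+4/n^2)\Delta_m\le(1-s)\Delta_m+4/n$. The event $E_m^c$ contributes at most $1/n$. Hence
\[
\E\, W(\pi,\nu_p)\le(1-s)\Delta_m+38s+\frac{17}n\le40-\frac{17}m+\frac{17}n\le40-\frac{17}n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scales}]
For $\sigma\ge0$, define
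\[
\Gamma(\sigma)=\min\{\langle g_u,\sigma'\rangle:\sigma'\ge0,\ A\sigma'=A\sigma\},\qquad R(\sigma)=\langle g_u,\sigma\rangle-\Gamma(\sigma).
\]
The function $R$ is nonnegative and superadditive, and hence nondecreasing in $\sigma$. Since $u$ is concave, the minimum is attained by the measure that is comonotonic in the original coding \citep[Theorem~3.5]{R13}. Thus $n|\Gamma(\sigma)-\Gamma(\sigma')|$ is at most the right side of \eqref{eq:lip}. For $m\ge1$, put
\[
v_m=\langle g_u,z^\out\rangle+\Gamma(z^\ins)=J(z)-R(z^\ins).
\]
A nonnegative measure with the same image under $A$ as $z^\ins$ is supported on $Q_m$. So $v_m$ is the minimum of $J$ over the laws in $\F(p)$ that agree with $z$ outside $Q_m$. On $E_m$, the corresponding minimum for $\pi$ satisfies
\begin{equation}\label{eq:fiber}
\big|\langle g_u,\pi^\out\rangle+\Gamma(\pi^\ins)-v_m\big|\le35/n+12/n^2\le41/n .
\end{equation}

\emph{Step 1: comparing $V_\eta$ with $v_m$.}
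Suppose that $2^m\ge6n^5\eta$. Then $\p(E_m^c)\le e^{-n\eta}$ by Lemma~\ref{lem:good}. We have $J(\pi)\ge v_m-41/n$ on $E_m$, and $J(\pi)\ge v_m-1$ always. Hence $\E e^{-n\eta J(\pi)}\le2e^{-n\eta(v_m-41/n)}$, and
\begin{equation}\label{eq:lower}
V_\eta(p)\ge V_{n\eta}(p)\ge v_m-42/n .
\end{equation}
Suppose instead that $6n^5\le2^m\le\eta/n^2$. Then $\p(E_m)\ge1/2$. Given $\pi^\out$, the law $\pi$ is uniform on a polytope of dimension at most $2^m$. Shrink this polytope by the factor $1/n$ towards a minimizer of $J$. By \eqref{eq:fiber}, $\p(J(\pi)\le v_m+42/n)\ge\frac12n^{-2^m}$, and so
\begin{equation}\label{eq:upper}
V_\eta(p)\le v_m+42/n+2^m\eta^{-1}\log(2n)\le v_m+43/n .
\end{equation}

\emph{Step 2: comparing $v_m$ with $J(\nu_p^{t_j})$.}
Let $Z\sim z$. Put $D=d$ if $Z\in S_d$, and $D=0$ if $Z=0$. By Lemma~\ref{lem:center}, there is a vector $Y$ with conditional law $\lambda_D$ given $D$ and with $\E|Z-Y|\le3/2$. Adding fresh coins, write $Y_i=\xi_i\one\{i\le D\}$, where $\xi$ is uniform on the cube and independent of $D$. Using independent randomness, take $D'$ comonotonic with $D$ such that $\p(D'=d)=t_{d+1}-t_d$ for $0\le d\le n$. Put $X_i=\xi_i\one\{i\le D'\}$. Then $X\sim\nu_p$ by \eqref{eq:mixture}, and
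\[
\E|D-D'|=\sum_{i=1}^n|\p(D\ge i)-\p(D'\ge i)|=2\sum_{i=1}^n|\E Y_i-\E Z_i|\le3 .
\]
It follows that $\E|X-Y|\le3/2$ and $\E|X-Z|\le3$.

For an event $B$, write $R(Z;B)$ for the value of $R$ at the measure $\p(Z\in\cdot\,,B)$, and likewise for $X$. Then
\[
v_m=J(z)-R(Z;D<m),\qquad J(\nu_p^{t_j})=J(\nu_p)-R(X;D'<j).
\]
The second identity holds because the part of $\nu_p$ coming from $\{U\le t_j\}$ is $\p(X\in\cdot\,,D'<j)$, and $\nu_p^{t_j}$ replaces this part by the comonotonic measure with the same marginals. By $|g_u|\le1$ and the bound on $\Gamma$ above, any two events $B,B'$ satisfy
\[
|R(Z;B)-R(X;B')|\le6/n+4\,\p(B\triangle B').
\]
For $j=m+k$, take $B=\{D<m\}$ and $B'=B\cap\{D'<j\}$. Markov's inequality gives $\p(B\triangle B')\le3/k$. Since $R$ is nondecreasing,
\[
R(Z;D<m)\le R(X;D'<m+k)+6/n+12/k .
\]
Exchanging the roles of $(Z,D)$ and $(X,D')$ gives $R(X;D'<m-k)\le R(Z;D<m)+6/n+12/k$. As $|J(z)-J(\nu_p)|\le3/n$, we obtain
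\begin{equation}\label{eq:levels}
J\big(\nu_p^{t_{m+k}}\big)-\frac9n-\frac{12}k\le v_m\le J\big(\nu_p^{t_{m-k}}\big)+\frac9n+\frac{12}k .
\end{equation}

\emph{Step 3: choosing $m$.}
For $m=\ell+k$ we have $2^m\ge6n^5\eta$, so \eqref{eq:lower} and \eqref{eq:levels} give the lower bound. If $\ell>2k$, then $m=\ell-k$ satisfies $6n^5\le2^m\le\eta/n^2$, so \eqref{eq:upper} and \eqref{eq:levels} give the upper bound. If $\ell\le2k$, then $t_{\ell-2k}=0$, and the upper bound follows from $V_\eta\le V_0$ and Theorem~\ref{th:typical}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:equal}]
After recoding, $\bar p\le1/2$, and symmetry gives $1/z(x)=a+b|x|$ with $b\ge0$. Integrating this identity against $z$ gives $2^n=a+bn\bar p\le a+bn$. Therefore
\[
|g_u(x)|z(x)\le\frac{|x|}{n(a+b|x|)}\le\frac1{a+bn}\le2^{-n}.
\]
By \eqref{eq:mgf}, $\log\E e^{c(J(\pi)-J(z))}\le3n+c^22^{-n}$ whenever $|c|\le2^{n-1}$. Taking $c=2^{n/2}$ and using Jensen's inequality gives $V_0-J(z)\le(3n+1)2^{-n/2}$. Taking $c=-\max\{\eta,2^{n/2}\}$ and using monotonicity in $\eta$ gives $J(z)-V_\eta\le(3n+1)2^{-n/2}+\eta2^{-n}$. Add the two bounds and use $6n+2\le7n$.
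\end{proof}

\end{document}
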